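# Data-Driven Control from Poisoned Data under Online Sensor Attacks: Exact Redundancy Thresholds and the Price of Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regulation of an unknown, controllable linear system of known order under bounded disturbances. Up to $a$ output channels of the offline data are arbitrarily poisoned, and up to $b$ sensors are attacked online. No output channel needs to be protected. The data may be noisy, provided that each admissible choice of unpoisoned channels leaves a compact set of models. For deterministic controllers, we determine exactly when the data certify a closed-loop bound. Such a bound exists if and only if every consistent model remains detectable after deleting its poisoned channels and any $2b$ others. A linear gain exists if and only if a second admissible set of poisoned channels can be deleted as well. Between these thresholds, suppose that the critical mode is strictly unstable and that the true gains of the poisoned sensors are at most $M$. Then the optimal disturbance gain is $\exp(\Theta(\sqrt{\ln M}))$. Its logarithm is asymptotic to $\sqrt{n\ln\rho\,\ln M}$, for order $n$ and critical modulus $\rho$, if the mode is real and the data are exact or the plant has one input.

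## I. Introduction

Controllers designed from recorded trajectories can be destabilized by an adversary who edits the record [2], [3]. Shinohara, Sandberg, and Johansson [1] showed that arbitrary poisoning of output channels cannot be detected or identified from the dataset, however many sensors there are. Their Secure DeePC recovers the performance of model predictive control when a protected set of outputs makes the plant observable, all online measurements are genuine, and there is no noise. They leave simultaneous offline and online attacks, and noisy data, as open problems.

When the model is known, online attacks are well understood. Exact state reconstruction under $b$ attacked sensors requires observability after deleting any $2b$ sensors [4], [5]. Bounded estimation error requires the corresponding detectability condition [6]. Data-driven defenses such as [7], [8] replace the model by a trusted offline record. To our knowledge, no exact condition is known when neither the record nor the sensors can be trusted.

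We pose this question in the sense of data informativity [9]: a guarantee must hold for every plant consistent with the stored data. Under the assumptions of Section II, our contributions are the following.

1. We give a necessary and sufficient condition for a certified bound on the state and input. It is the condition that would apply if the poisoned channels were disclosed and erased. Hence control can be certified although the poisoning cannot be detected.
2. We give a stronger necessary and sufficient condition for certified input-to-state stability.
3. Between the two conditions, we determine the order of the logarithm of the optimal gain for a strictly unstable critical mode. In the cases named in the abstract, we also find its leading constant.

The results are simplest for exact, sufficiently exciting data that look clean, with no protected channel. Suppose that the apparent plant stays observable after deleting any $a$ sensors. Let $\nu$ be the least number of sensors that see one of its unstable modes.

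| Redundancy | What the data certify, with no bound on the poisoned sensors' gains |
|---|---|
| $\nu\le a+2b$ | no bound at all |
| $a+2b<\nu\le 2a+2b$ | a peak $L\exp(O(\sqrt{\ln L}))$ for large disturbances of size $L$, but no linear gain |
| $\nu>2a+2b$ | exponential input-to-state stability |

Several ingredients come from earlier work. Testing subsets of sensors is standard in secure estimation [6]. Switching through a list of regulators until one is not falsified goes back to [10]–[12]. Probing in proportion to a guess of the disturbance size is used in [13] for fully actuated plants without attacks. Raising that guess resembles zooming out in quantized control [14], where linear gains fail for a different reason [15]. Our lower bounds start from the observation of [1] that an unprotected row of the output matrix can be arbitrarily large.

Section II formulates the problem, and Section III proves the lower bounds. Section IV constructs the controller and states the main theorems. Section V gives examples, and Section VI concludes.

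*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, and $\mathcal P=\{1,\dots,p\}$. For $I\subseteq\mathcal P$, $C_I$ consists of the rows of $C$ indexed by $I$. An empty maximum is $0$ and an empty minimum is $+\infty$. An eigenvalue is *unstable* if its modulus is at least $1$. A plant is *$s$-sparse observable* if it remains observable after deleting any $s$ sensors. A sequence is persistently exciting (PE) of order $t$ if its Hankel matrix of depth $t$ has full row rank.

## II. Problem Statement

### A. System Description

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k)+\eta(k),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. The dimensions are known and the matrices are not. The online attack $\eta$ is arbitrary on a fixed unknown set $K$ and zero elsewhere, where
$$K\in\mathcal K:=\{K\subseteq\mathcal P:|K|\le b\}.$$

### B. Offline Data and Consistent Plants

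The dataset $\mathbf D=(\mathbf u,\tilde{\mathbf y})$ is a finite trajectory of (1), whose signals we write in boldface. The recorded input is genuine. The offline attack is arbitrary on an unknown set $J\subseteq\mathcal U$ with $|J|\le a$ and zero elsewhere. Here $\mathcal U\subseteq\mathcal P$ is the known set of unprotected channels, and $\mathcal U=\mathcal P$ is allowed. The operator knows that $(A,B)\in\Omega$ and $(\mathbf x(0),\mathbf w,\mathbf v)\in\mathcal N$ for given sets $\Omega$ and $\mathcal N$.

For each such $J$, let $\Theta_J$ be the set of triples $(A,B,C)$, with $(A,B)\in\Omega$ and $C_J=0$, that reproduce all recorded channels outside $J$ for some element of $\mathcal N$. Let $\mathcal J$ be the family of those $J$ for which $\Theta_J\ne\emptyset$.

For $M\in[2,\infty]$, let $\Sigma_M$ consist of the plants obtained from a member of some $\Theta_J$ by replacing the rows in $J$ with any rows of norm at most $M$. Thus $\Sigma_\infty$ is the set of all plants consistent with $\mathbf D$. A finite $M$ expresses a prior bound on sensor gains.

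**Assumption 1.** Each $\Theta_J$ is compact, and all its pairs $(A,B)$ are controllable.

### C. Certificates

A controller is any deterministic causal map from $y(0),\dots,y(k)$ to $u(k)$. It may depend on $\mathbf D$ and $M$. A *run of size $L>0$* is a closed-loop trajectory with an admissible online attack and
$$\|x(0)\|\le L,\qquad \|w(k)\|\le L,\qquad |v_i(k)|\le L\quad\text{for all }i,k.$$
The controller does not know $L$. Its *certificate* $\alpha_M(L)$ is the supremum of $\max\{\|x(k)\|,\|u(k)\|\}$ over all $k$, all plants in $\Sigma_M$, and all runs of size $L$. The optimal gain is
$$\gamma^\star(M):=\inf_{\text{controllers}}\ \sup_{L>0}\ \alpha_M(L)/L .$$

A controller is *exponentially input-to-state stabilizing (ISS) on $\Sigma_M$* if there are $\gamma$ and $\theta\in(0,1)$ such that, for all these plants and all admissible attacks,
$$\max\{\|x(k)\|,\|u(k)\|\}\le\gamma\max_{t\le k}\big\{\theta^k\|x(0)\|,\ \theta^{k-t}\|w(t)\|,\ \theta^{k-t}\|v(t)\|\big\}.$$

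### D. Hidden Modes and Probes

Let $\varrho(A,C,I)$ be the largest modulus of an eigenvalue of $A$ that has an eigenvector in $\ker C_I$. Define
$$\rho_1:=\max\varrho\big(A,C,\mathcal P\setminus(J\cup K\cup K')\big),\qquad
\rho_2:=\max\varrho\big(A,C,\mathcal P\setminus(J\cup J'\cup K\cup K')\big).$$
The maxima range over $J,J'\in\mathcal J$, $(A,B,C)\in\Theta_J$, and $K,K'\in\mathcal K$. They are attained, by compactness of $\Theta_J$ and of the unit sphere. Both numbers are determined by the data and the prior, and $\rho_1\le\rho_2$.

Set $d:=n$ if $a\le1$ or if $\rho_2$ is attained by a real eigenvalue. Otherwise set $d:=n-1$.

We use the fundamental lemma [16] in the following form. Let $(A,B)$ be controllable and the input PE of order $n+t$. Along a noise-free trajectory, the vectors $(x(k),u(k),\dots,u(k+t-1))$ span $\mathbb R^{n+mt}$. Hence the input-output Hankel matrix of depth $t$ spans all input-output trajectories of length $t$.

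A *probe* is an input $\pi(0),\dots,\pi(\tau-1)$, with $\|\pi(t)\|\le1$, whose zero-state response $\xi(1),\dots,\xi(\tau)$ spans $\mathbb R^n$ for every pair $(A,B)$ in the sets $\Theta_J$. Any suitably scaled input that is PE of order $n+1$ is a probe. We fix a shortest probe and denote its length by $\tau\ge n$. If $m=1$, an impulse shows that $\tau=n$.

The following result gives two settings in which Assumption 1 applies. We speak of *exact data* if $\mathbf w=\mathbf v=0$, $\mathbf x(0)$ is arbitrary, $\mathbf u$ is PE of order $2n+1$, and $\Omega$ consists of all pairs with $\sum_{k<n}A^kBB^\top(A^\top)^k=I$. Every controllable pair has this form in suitable coordinates, so only controllability is assumed.

**Proposition 1.**

(a) Let $\Omega$ be a compact set of controllable pairs, and let $\mathcal N$ be compact. Assumption 1 holds if the offline states span $\mathbb R^n$ for every element of $\Omega\times\mathcal N$. This is the case when $\mathbf u$ is PE of order $n+1$ and the offline process noise is small enough.

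(b) For exact data, suppose that the Hankel matrix of depth $n+1$ of $(\mathbf u,\tilde{\mathbf y}_{\mathcal P\setminus J})$ has rank $m(n+1)+n$ for every $J\in\mathcal J$. Then each $\Theta_J$ is a single orthogonal similarity class, Assumption 1 holds, and $\tau=n$. If the rank condition fails, some $\Theta_J$ contains a plant with an unstable eigenvector in $\ker C$.

*Proof.* (a) For $i\notin J$, we have $C_i=(\tilde{\mathbf y}_i-\mathbf v_i)\mathbf X^\dagger$, where $\mathbf X$ is the matrix of offline states. So $\Theta_J$ is the continuous image of a closed subset of $\Omega\times\mathcal N$. The last claim follows from the fundamental lemma for $\mathbf w=0$, and from compactness for small $\mathbf w$.

(b) By the fundamental lemma, all members of $\Theta_J$ have the same trajectories of length $n+1$. These form a space whose dimension is $m(n+1)$ plus the rank of the observability matrix. Under the rank condition the members are therefore minimal. Each output is then determined by the preceding $n$ input-output samples, so the members have the same impulse response and are similar. The normalization makes the similarity orthogonal.

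For a controllable pair, some input makes $\xi(1),\dots,\xi(n)$ independent [17]. Indeed, if an independent sequence $\xi(1),\dots,\xi(k)$ cannot be extended, its span contains $\operatorname{im}B$ and is $A$-invariant, so $k=n$. Thus $\det[\xi(1)\cdots\xi(n)]$ is a nonzero polynomial in $\pi$. There are finitely many similarity classes, so one $\pi$ serves them all.

If the rank is smaller, the observable part of a member is controllable, has order below $n$, and reproduces the channels outside $J$. Append decoupled states with new, distinct eigenvalues larger than $1$, nonzero input rows, and no output. The result is controllable, and it belongs to $\Theta_J$ after normalization. ∎

Assumption 1 is in force from now on. The proofs up to Theorem 2 use no other property of the sets $\Theta_J$.

## III. Fundamental Limitations

Let $(\lambda,\varphi)$ be an unstable eigenpair of $A$, with $\|\varphi\|=1$ and $\varphi$ real if $\lambda$ is real. Put $\psi(t)=|\lambda|^t$ if $|\lambda|>1$, and $\psi(t)=t+1$ if $|\lambda|=1$. The signal
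$$z(t):=L\,\psi(t)\operatorname{Re}\big((\lambda/|\lambda|)^t\varphi\big)\tag{2}$$
satisfies $\|z(0)\|\le L$ and $\|z(t+1)-Az(t)\|\le L$. Moreover, $L\psi(t)/c\le\|z(t)\|\le L\psi(t)$ for a constant $c$. For nonreal $\lambda$, this holds because $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$ are independent.

### A. Impossibility of Any Certificate

The first limitation is the indistinguishability argument of [4], [6], applied to a plant whose poisoned sensors measure nothing.

**Proposition 2.** If $\rho_1\ge1$, then $\alpha_M(L)=\infty$ for every controller, every $M$, and every $L>0$.

*Proof.* Take a plant in $\Theta_J$, sets $K,K'$, and an eigenpair attaining $\rho_1$. Since $C_J=0$, the signal $Cz$ is supported on $K\cup K'$. Let $x$ be the run with zero initial state, no noise, and attack $C_Kz$ on $K$. Then $x+z$ is a run of size $L$ with the same inputs and measurements, under the attack $-C_{K'\setminus K}z$ on $K'\setminus K$. One of the two runs is unbounded. ∎

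This proof does not use compactness. Hence no certificate exists when the rank condition of Proposition 1(b) fails.

### B. Impossibility of Certified Stability

When $\rho_2\ge1$, a growing measurement has two explanations. The state may be large, or a small state may be seen through poisoned sensors of large gain. The second explanation limits how fast the controller can raise its input.

**Lemma 1.** Let $\rho_2\ge1$, and let $\psi$ correspond to $|\lambda|=\rho_2$. There is $c\ge1$ with the following property. For every controller, $M$, and $L>0$, there is a sequence $\bar u(k)\ge0$, zero for $k<0$, such that for all $k\ge0$ and all finite $M'\in[2,M]$,
$$L\psi(k)\le c\,\alpha_M\big(L+c\,\bar u(k-1)\big),\tag{3}$$
$$\bar u(k)\le\alpha_M\big(c\,\bar u(k-d)+cL\psi(k)/M'\big).\tag{4}$$

*Proof.* Let $J,J',K,K'$, a plant $(A,B,C)\in\Theta_J$, and $(\lambda,\varphi)$ attain $\rho_2$, with $\lambda$ real if possible. Then $C_iz\equiv0$ for $i\notin J'\cup K\cup K'$. Pick $(A',B',C')\in\Theta_{J'}$ and let $I'=\mathcal P\setminus(J'\cup K')$. Feed the controller with
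$$y_i(t)=\begin{cases}C_i'\chi(t),&i\in I',\\ C_iz(t),&i\notin I',\end{cases}\qquad
\chi(t):=\sum_{j=t-d+1}^{t-1}A'^{\,t-1-j}B'u(j),$$
where $u(j)=0$ for $j<0$. This defines $u$ recursively. Let $\bar u(k)=\max_{t\le k}\|u(t)\|$. We explain these signals up to time $k$ in two ways.

*Large state.* Use the plant $(A,B,C)$, the state $z$, and the attacked set $K$. The process noise is $z(t+1)-Az(t)-Bu(t)$. The measurement noise is $C_i'\chi(t)$ on $I'\setminus K$ and zero elsewhere. This run has size $L+c\,\bar u(k-1)$, which gives (3).

*Small state.* For $t\le k$, let
$$\zeta(t):=\sum_{j=k-d+1}^{t-1}A'^{\,t-1-j}B'u(j).$$
At most $d-1$ of these vectors are nonzero. Choose $V$ with $n-d+1$ orthonormal columns that are orthogonal to all of them. By the definition of $d$, the vectors $C_{J'}z(t)$ lie in a space of dimension at most $n-d+1$. Hence there is $E$, with $n-d+1$ columns and $\|E\|\le1$, such that $EE^\top C_{J'}z=C_{J'}z$.

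Use the plant $(A',B',C')$ with its rows in $J'$ replaced by $M'EV^\top$. This plant belongs to $\Sigma_M$. Use the attacked set $K'$ and the state
$$x'(t)=\zeta(t)+VE^\top C_{J'}z(t)/M' .$$
The sensors in $J'$ then read exactly $C_{J'}z(t)$.

Both $\zeta(t+1)-A'\zeta(t)-B'u(t)$ and $\chi(t)-\zeta(t)$ involve only inputs up to time $k-d$, with bounded coefficients and at most $d$ terms. Also $\zeta(0)=0$, and the second term of $x'$ is $O(L\psi(k)/M')$. So the initial state, the process noise, and the measurement noise on $I'$ are bounded by the argument of $\alpha_M$ in (4). This proves the bound for $\|u(k)\|$. The bound is nondecreasing in $k$, so it also holds for $\bar u(k)$. ∎

**Proposition 3.** If $\rho_2\ge1$, no controller has $\alpha_\infty(L)\to0$ as $L\to0$. No controller has $\alpha_\infty(L)\le\gamma(1+L)$ for all $L$, with $\gamma$ finite.

*Proof.* In the first case, fix $L$ with $\alpha_\infty(L)<\infty$. Letting $M'\to\infty$ in (4) gives $\bar u\equiv0$ by induction. Then (3) says that $\psi$ is bounded, which is false.

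In the second case, (4) gives $\bar u(k)\le\gamma(1+c\,\bar u(k-d))$. So each $\bar u(k)$ is bounded independently of $L$. Dividing (3) by $L$ and letting $L\to\infty$ gives $\psi(k)\le c\gamma$ for all $k$, which is again false. ∎

### C. A Lower Bound on the Price of Poisoning

**Proposition 4.** Let $\rho_2>1$ and $h_0:=d\ln\rho_2$.

(a) There is $\kappa>0$ such that $\gamma^\star(M)\ge\kappa^{-1}\exp\sqrt{h_0\ln M}$ for all finite $M$.

(b) If a controller has $\alpha_\infty(L)\le\kappa L\exp\sqrt{2h\ln L}$ for some $\kappa,h>0$ and all $L\ge1$, then $h\ge h_0$.

*Proof.* (a) Suppose that $\alpha_M(L)\le\gamma L$ for all $L$. Then $\gamma\ge1$. Take $L=1$ and $k=id$ with $i\ge0$. Iterating (4) with $M'=M$ gives $\bar u(k-1)\le(2c\gamma)^i\rho_2^k/M$. By (3),
$$\rho_2^k\le c\gamma+c^2\gamma(2c\gamma)^i\rho_2^k/M .$$
Put $Q=2c^2\gamma$. If $Q^{i+1}\le M$, the last term is at most $\rho_2^k/2$, so $ih_0\le\ln Q$. The choice $i=\lfloor\ln M/\ln Q\rfloor-1$ gives
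$$\ln Q\ge h_0\big(\ln M/\ln Q-2\big),$$
and this inequality is trivial if that $i$ is negative. Hence $(\ln Q+h_0)^2\ge h_0\ln M$, which proves (a).

(b) We may take $\kappa\ge1$. Let $L_0=1$ and $L_{i+1}=2c\kappa L_i\exp\sqrt{2h\ln L_i}$. For large $M'$, (4) gives $\bar u(k)\le\alpha_\infty(1+c\,\bar u(k-d))$. By induction, $1+c\,\bar u(id-1)\le L_i$, whatever the value of $L$.

Next, $L_i\to\infty$ and
$$\ln L_{i+1}\le\big(\sqrt{\ln L_i}+\sqrt{h/2}\big)^2+\ln(2c\kappa).$$
It follows that $\sqrt{\ln L_i}\le(\sqrt{h/2}+o(1))\,i$. Now apply (3) with $L=L_i$ and $k=id$:
$$e^{ih_0}\le2c\kappa\exp\sqrt{2h\ln(2L_i)}\le e^{(h+o(1))i}.$$
Letting $i\to\infty$ gives $h\ge h_0$. ∎

## IV. Secure Probing Control

Assume in Sections IV-A to IV-C that $\rho_1<1$. The controller works in rounds, each with a level $q_j$ that is a guess of the size of the state and the noise.

- A round begins with a probe of amplitude $q_j$. If the guess is large enough, the probe reveals the scale of every unattacked sensor, including those whose records were poisoned.
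- If the responses are plausible, the controller tries a finite list of regulators. Each sensor is monitored on its own scale.
- If the responses are implausible, or all regulators fail, the level is raised.

Define
$$Y_i(k):=\max_{t\le k}|y_i(t)|,\qquad Y_I(k):=\max_{i\in I}Y_i(k),\qquad
\mathcal I:=\{\mathcal P\setminus(J\cup K):J\in\mathcal J,\ K\in\mathcal K\},$$
$$\mu(k):=\max\Big\{\min_{I\in\mathcal I}Y_I(k),\ M^{-1}\min_{K'\in\mathcal K}Y_{\mathcal P\setminus K'}(k)\Big\},$$
with $M^{-1}=0$ for $M=\infty$.

Round $j$ starts at time $t_j$, with $t_0=0$. A set $I\in\mathcal I$ is *ahead* in round $j$ if $\Lambda Y_I(t_j)>q_j$. It is *senior* in round $j$ if $j\ge W$ and it was ahead in each of the previous $W$ rounds. The parameters $\beta,g,\Lambda,W,\Gamma,q_{-1}$ and the list $(K_\ell,\mathcal R_\ell)_{\ell=1}^H$ are specified below.

> **Algorithm 1.** For $j=0,1,\dots$:
>
> 1. **Level.** Set
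> $$q_j=\max\Big\{\Lambda q_{j-1},\ \Lambda\mu(t_j),\ \min\big\{q_{j-1}\Gamma(q_{j-1}),\ \Lambda\min_{I\text{ senior}}Y_I(t_j)\big\}\Big\}.\tag{5}$$
> 2. **Probe.** Apply $u(t_j+t)=q_j\pi(t)$ for $0\le t<\tau$. Set $T_i=q_j+Y_i(t_j+\tau)$.
> 3. **Test.** If no $K'\in\mathcal K$ satisfies $\beta Y_i(t_j)\le T_i$ for all $i\notin K'$, end the round at time $t_j+\tau$.
> 4. **Trial.** Otherwise, for $\ell=1,\dots,H$, run the regulator $\mathcal R_\ell$ from zero internal state. Abort stage $\ell$ at the first time $k$ at which its proposed input has norm above $g^\ell q_j$, or $|y_i(k)|>g^\ell T_i$ for some $i\notin K_\ell$. That input is not applied, and the next stage starts at time $k$. The round ends when stage $H$ is aborted.

A round may last forever. Each round lasts at least $\tau$ steps, so the controller is well defined.

### A. Estimates That Are Uniform over the Data

For a run with poisoned set $J$ and attacked set $K$, let $G:=\mathcal P\setminus(J\cup K)\in\mathcal I$. Fix $r\ge1$ with $r>\rho_2$.

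**Lemma 2.** There are $c_0\ge2$ and a finite list of sets $K_\ell\in\mathcal K$ and linear regulators $\mathcal R_\ell$ such that the following holds for every plant in $\Sigma_\infty$ and every run of size $L$.

(a) For $k\ge s$ and $I=G\setminus K'$ with $K'\in\mathcal K$,
$$\|x(k)\|\le c_0\Big(\|x(s)\|+L+\max_{s\le t<k}\|u(t)\|+\max_{s\le t<k,\ i\in I}|y_i(t)|\Big).\tag{6}$$

(b) For $I=G\cap I'$ with $I'\in\mathcal I$, (6) holds with $c_0r^{k-s}$ in place of $c_0$.

(c) There is $\ell^\star$ with $K_{\ell^\star}=K$ such that $\mathcal R_{\ell^\star}$, started at any time $s$, keeps $\|x\|$ and $\|u\|$ at most $c_0\max\{\|x(s)\|,L\}$.

*Proof.* For (b), every unobservable eigenvalue of $(A,C_I)$ has modulus at most $\rho_2<r$. So there are $F$ and $r'<r$ such that $\|(A-FC_I)^k\|=O(r'^k)$. A quadratic Lyapunov function shows that this bound is uniform on a neighborhood in $\Theta_J$, and finitely many such neighborhoods cover $\Theta_J$. Now iterate
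$$x(k+1)=(A-FC_I)x(k)+F\big(y_I(k)-v_I(k)\big)+Bu(k)+w(k).$$
Part (a) is the same argument with $\rho_1<1$ in place of $\rho_2<r$.

For (c), $(A,B)$ is controllable and $(A,C_G)$ is detectable. So an observer-based regulator that reads only $y_G$ stabilizes the plant, with uniform bounds on a neighborhood. Take a finite subcover for each pair $(J,K)$. None of these estimates involves the rows $C_J$. ∎

Enlarge $c_0$ so that $1+\|C_i\|\le c_0$ for $i\notin J$, so that $\|\xi(t)\|\le c_0$, and so that during a probe
$$\|x(t_j+t)-q_j\xi(t)\|\le c_0\max\{\|x(t_j)\|,L\}.\tag{7}$$
By compactness, there is $\sigma\in(0,1]$ such that, for every model and every row vector $f$,
$$\max_{1\le t\le\tau}|f\xi(t)|\ge\sigma\|f\|.\tag{8}$$
Set
$$c_1=8c_0^3,\qquad g=4c_0c_1/\sigma,\qquad c_2=2c_0g^H,\qquad\beta=4c_0^2c_2,\qquad c=2\beta/\sigma+c_1g^H,\qquad\Lambda=4c^2 .$$
None of these constants depends on $M$, $W$, or $\Gamma$.

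### B. Analysis of One Round

Let $Z_j:=\max\{L,\max_{t\le t_j}\|x(t)\|\}$, so that $Z_0=L$.

**Lemma 3.** On $\Sigma_M$, every run of size $L$ satisfies the following.

(a) Throughout round $j$, $\|u\|\le cq_j$ and $\|x\|\le c(Z_j+q_j)$. The state bound includes the time at which the round ends.

(b) $Y_G(t_j)\le cZ_j$ and $\mu(t_j)\le cZ_j$. For every $K'\in\mathcal K$, $Z_j\le c\,(Y_{G\setminus K'}(t_j)+q_{j-1}+L)$.

(c) If round $j$ contains a trial, then $Z_j\le c(q_j+L)$.

(d) If round $j$ ends, then $q_j<cZ_j$ and $Z_{j+1}\le2c^2Z_j$.

(e) If rounds $i,\dots,j-1$ contain no trial, then $Z_j\le c\,r^{\tau(j-i)}(Z_i+q_j)$.

(f) If $r=1$, then $Z_j\le c\,(\mu(t_j)+q_{j-1}+L)$.

*Proof.* Write $S=Z_j+q_j$.

(a) By (7), $\|x\|\le c_0S$ during the probe. Hence $T_i\le2c_0^2S$ for $i\in G$. Let stage $\ell$ start at time $s$. Its thresholds hold at all times before it is aborted. So (6), with $K'=K_\ell$, gives
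$$\|x(k)\|\le c_0\|x(s)\|+4c_0^3g^\ell S$$
up to and including the time of the abort. Since $g\ge2c_0$, induction on $\ell$ yields
$$\|x(k)\|\le c_1g^\ell S\quad\text{in stage }\ell.\tag{9}$$
All inputs of the round have norm at most $g^Hq_j$.

(b) For $i\notin K$, we have $Y_i(t_j)\le(1+\|C_i\|)Z_j$. This gives the first two bounds, because $G\in\mathcal I$ and $\|C_i\|\le M$ for $i\in J$. The levels are nondecreasing, so all inputs before $t_j$ have norm at most $g^Hq_{j-1}$. Thus (6) with $s=0$ gives
$$Z_j\le c_2\big(Y_{G\setminus K'}(t_j)+q_{j-1}+L\big).\tag{10}$$

(c) If the test is passed with $K'$, then $Y_{G\setminus K'}(t_j)\le2c_0^2S/\beta=S/(2c_2)$. By (10), $Z_j\le S/2+c_2(q_j+L)$. Rearranging proves (c).

(d) Suppose that $q_j\ge cZ_j$, so that $Z_j\le\sigma q_j/(2\beta)$. By (7) and (8), every $i\notin K$ has
$$T_i\ge q_j+\|C_i\|(\sigma q_j-c_0Z_j)-L\ge\tfrac{\sigma}{2}(1+\|C_i\|)\,q_j .\tag{11}$$
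This includes the poisoned sensors, whatever their gains. Hence $\beta Y_i(t_j)\le\beta(1+\|C_i\|)Z_j\le T_i$, and the test is passed with $K'=K$.

Suppose that the trial reaches stage $\ell^\star$. By (9), Lemma 2(c), and $S\le2q_j$, the quantities $\|x\|$, $\|u\|$, and $L$ then stay at most
$$2c_0c_1g^{\ell^\star-1}q_j=\tfrac\sigma2\, g^{\ell^\star}q_j .$$
By (11), $|y_i|\le g^{\ell^\star}T_i$ for all $i\notin K=K_{\ell^\star}$. So this stage is never aborted, and the round does not end.

A round that ends therefore has $q_j<cZ_j$. Then (a) gives $Z_{j+1}\le c(1+c)Z_j\le2c^2Z_j$.

(e), (f) Choose $I'\in\mathcal I$ with $Y_{I'}(t_j)\le\mu(t_j)\le q_j$, and apply Lemma 2(b). For (e), take $s=t_i$. Then $t_j-t_i=\tau(j-i)$, and the inputs in between have norm at most $q_j$. For (f), take $s=0$ and bound the inputs by $g^Hq_{j-1}$. ∎

Part (c) is what makes a sharp rate possible. Once the state is much larger than the level and the noise, the attacker cannot trigger a trial. By (e), the state then grows no faster than the hidden modes allow.

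### C. Choice of the Levels

**Proposition 5.** Let $\rho_1<1$.

(a) If $\rho_2<1$, then Algorithm 1 with $M=\infty$, $r=1$, $q_{-1}=0$, $\Gamma\equiv1$, and any $W\ge1$ has $\alpha_\infty(L)\le\kappa L$ for a constant $\kappa$ and all $L>0$.

Now let $h>\tau\ln\max\{\rho_2,1\}$. There are $r$, $W$, and $\kappa$, independent of $M$ and $L$, for which the following hold.

(b) For finite $M$, the choice $q_{-1}=0$ and $\Gamma\equiv\exp\sqrt{h\ln M}$ gives $\alpha_M(L)\le\kappa L\exp\sqrt{h\ln M}$ for all $L>0$.

(c) For $M=\infty$, the choice $q_{-1}=1$ and $\Gamma(q)=\exp(\sqrt{2h\ln q}+h/2)$ gives $\alpha_\infty(L)\le\kappa L\exp\sqrt{2h\ln L}$ for all $L\ge1$.

*Proof.* By Lemma 3(a), it suffices to bound $Z_j$ and $q_j$ in every round. We use the following consequence of Lemma 3(d) and $\Lambda=4c^2$:
$$\text{if round $j$ ends and } Z_j\le c\,(2q_j/\Lambda+L),\text{ then } Z_j\le2cL.\tag{12}$$

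For (a), Lemma 3(f) and (5) give the inequality assumed in (12). So every round has $Z_j\le4c^3L$. Also $q_j\le\Lambda\max\{q_{j-1},\mu(t_j)\}\le\Lambda cZ_j$.

We prove (b) and (c) together. Choose $r>\max\{\rho_2,1\}$ with $\tau\ln r<h$. Then choose $W>|\mathcal I|$ so large that
$$2c\,r^{\tau W}\le e^{h(W-|\mathcal I|)}.\tag{13}$$
Write $X\lesssim X'$ if $X\le\kappa X'$ for a constant that is independent of $M$, $L$, and the run. We show that $Z_j,q_j\lesssim L\Gamma(L)$.

*Step 1: most updates are full.* Call update $j$ *full* if $q_j\ge q_{j-1}\Gamma(q_{j-1})$. If it is not full, then by (5) some senior set $I$ has $\Lambda Y_I(t_j)\le q_j$. This set is not ahead in round $j$, so it is not senior in the next $W$ rounds. Hence at most $|\mathcal I|$ of any $W$ consecutive updates are not full.

*Step 2: rounds with $q_j\le L$.* Put $q_*=L/M$ in case (b) and $q_*=1$ in case (c). A round with $q_j<q_*$ can occur only in case (b). It has $\mu(t_j)<L/M$, so $Y_{\mathcal P\setminus K'}(t_j)<L$ for some $K'$. Lemma 3(b) then gives $Z_j\le3cL$. Consequently, the first round $j_0$ with $q_{j_0}\ge q_*$, if there is one, has $Z_{j_0}\lesssim L$.

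Let $j\ge j_0$ and $q_j\le L$. Let $n_{\rm f}$ be the number of full updates among $j_0+1,\dots,j$.

- In case (b), each full update raises $\ln q$ by at least $\sqrt{h\ln M}$. So $n_{\rm f}\le\sqrt{(\ln M)/h}$.
- In case (c), each full update raises $\sqrt{\ln q}$ by at least $\sqrt{h/2}$. So $n_{\rm f}\le\sqrt{2(\ln L)/h}$.

In both cases, $e^{hn_{\rm f}}\le\Gamma(L)$.

Split these updates into blocks of length $W$ and a shorter remainder. By Step 1, there are at most $n_{\rm f}/(W-|\mathcal I|)$ blocks. Consider a block leading from round $i$ to round $i+W$. If one of the rounds $i,\dots,i+W-1$ contains a trial, Lemma 3(c),(d) give
$$Z_{i+W}\le\Delta L,\qquad\Delta:=2c\,(2c^2)^W .$$
Otherwise, Lemma 3(e) and $q_{i+W}\le L\le Z_i$ give $Z_{i+W}\le2c\,r^{\tau W}Z_i$.

By (13), $\max\{Z_i,\Delta L\}$ therefore grows by a factor of at most $e^{h(W-|\mathcal I|)}$ per block. The remainder contributes at most $(2c^2)^W$. Hence
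$$Z_j\lesssim Le^{hn_{\rm f}}\le L\Gamma(L).$$

*Step 3: rounds with $q_j>L$.* The first such round has $Z_j\lesssim L\Gamma(L)$, by Step 2 and Lemma 3(d), or because $Z_0=L$. So it has $Z_j/q_j\lesssim\Gamma(L)$.

Each later update multiplies this ratio by at most $2c^2/\Lambda=1/2$. A full update multiplies it by at most $2c^2/\Gamma(L)$, and one of the next $W$ updates is full. After a bounded number of updates the ratio is thus at most $1/c$, and by Lemma 3(d) that round does not end. So there are boundedly many rounds with $q_j>L$. By Lemma 3(d), $Z_j\lesssim L\Gamma(L)$ in every round.

*Step 4: the levels.* A round that ends has $q_j<cZ_j$. It remains to bound $q_j$ for a round $j$ that never ends. If $j=0$, then (5) gives $q_0\lesssim L$, so let $j\ge1$. The first two terms in (5) are at most $\Lambda cZ_j$. If $G$ is senior in round $j$, so is the third.

Suppose that $G$ is not senior. We claim that some round $i$ with $j-W\le i<j$ has $Z_i\le2cL$. If $j<W$, take $i=0$. Otherwise, $G$ is not ahead in some such round $i$. Lemma 3(b) with $K'=\emptyset$ then gives $Z_i\le c(2q_i/\Lambda+L)$, and (12) proves the claim.

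It follows that $q_{j-1}<cZ_{j-1}\le2c^2(2c^2)^WL$. In both cases, multiplying the argument of $\Gamma$ by a constant multiplies its value by at most a constant. So the third term in (5) is at most $q_{j-1}\Gamma(q_{j-1})\lesssim L\Gamma(L)$. ∎

### D. Exact Thresholds and the Optimal Rate

**Theorem 1.** Under Assumption 1, the following are equivalent:

1. $\rho_1<1$.
2. Some controller has $\alpha_\infty(L)<\infty$ for all $L>0$.
3. For every finite $M$, some controller is exponentially ISS on $\Sigma_M$.

If they fail, every certificate is infinite for every $M$ and $L$. The following are also equivalent:

4. $\rho_2<1$.
5. Some controller is exponentially ISS on $\Sigma_\infty$.
6. Some controller has $\alpha_\infty(L)\to0$ as $L\to0$.
7. Some controller has $\alpha_\infty(L)\le\gamma(1+L)$ for all $L$, with $\gamma$ finite.

*Proof.* Proposition 2 covers the case $\rho_1\ge1$, and Proposition 5(c) shows that 1 implies 2. Statement 5 implies 6 and 7, and each of these implies 4 by Proposition 3.

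To show that 1 implies 3, choose $\theta\in(\rho_1,1)$. To show that 4 implies 5, choose $\theta\in(\rho_2,1)$. The signals $\theta^{-k}(x,u,y)(k)$ obey (1) for the plant $(A/\theta,B/\theta,C)$, with noises $\theta^{-k-1}w(k)$ and $\theta^{-k}v(k)$. The scaled models satisfy Assumption 1 and have indices $\rho_1/\theta$ and $\rho_2/\theta$.

Proposition 5(b), respectively 5(a), gives a controller with a finite linear gain for the scaled models. By causality, disturbances after time $k$ may be set to zero when bounding the signals at time $k$. Multiplying the resulting bound by $\theta^k$ gives the exponential ISS estimate. ∎

If the poisoned set $J$ were disclosed, we could take $\mathcal J=\{J\}$, and the two indices would coincide. So $\rho_1<1$ says exactly that a certificate would exist after each possible disclosure. Hiding the poisoned set affects the size of the certificate but not its existence.

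Theorem 1 also settles when hard constraints can be certified. Suppose that a disturbance bound $L_0$ is known. Apply the controller of Proposition 5(c) to $y/L_0$ and multiply its output by $L_0$. The state and the input then stay below $\kappa L_0$ from time zero. Hence bounded constraint sets on the state, the input, and the protected outputs, each containing the origin in its interior, can be certified for some $L_0>0$ if and only if $\rho_1<1$.

**Theorem 2.** Under Assumption 1, let $\rho_1<1<\rho_2$. Then
$$d\ln\rho_2\le\liminf_{M\to\infty}\frac{(\ln\gamma^\star(M))^2}{\ln M}\le\limsup_{M\to\infty}\frac{(\ln\gamma^\star(M))^2}{\ln M}\le\tau\ln\rho_2 .$$
Let $h^\star$ be the infimum of those $h>0$ for which some controller has $\alpha_\infty(L)=O(L\exp\sqrt{2h\ln L})$ on $L\ge1$. Then $d\ln\rho_2\le h^\star\le\tau\ln\rho_2$.

Suppose in addition that the data are exact or $m=1$, and that $a=1$ or $\rho_2$ is attained by a real eigenvalue. Then
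$$\gamma^\star(M)=\exp\Big((1+o(1))\sqrt{n\ln\rho_2\,\ln M}\Big),\qquad h^\star=n\ln\rho_2 .$$

*Proof.* Combine Propositions 4 and 5. Under the additional hypotheses, $d=\tau=n$. ∎

Finally, we express the conditions as sensor counts. For a plant, let $\nu$ be the least number of nonzero entries of $C\varphi$ over its unstable eigenvectors $\varphi$.

**Corollary 1.** Let the data be exact and $\mathcal U=\mathcal P$.

(a) Suppose that all recorded channels are reproduced by one controllable, $a$-sparse observable plant of order $n$ with index $\nu$. Then a finite certificate exists if and only if $\nu>a+2b$. Exponential ISS on $\Sigma_\infty$ is achievable if and only if $\nu>2a+2b$.

(b) Suppose that the true plant is $2a$-sparse observable with index $\nu$. Then every dataset that the attacker can produce admits a finite certificate if and only if $\nu>2a+2b$. Every such dataset admits exponential ISS on $\Sigma_\infty$ if and only if $\nu>3a+2b$.

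*Proof.* (a) Every $J$ with $|J|\le a$ belongs to $\mathcal J$. By Proposition 1(b), $\Theta_J$ is the similarity class of the given plant with its rows in $J$ set to zero. So $\rho_1<1$ and $\rho_2<1$ are the stated inequalities.

(b) Let $J_0$ be the true poisoned set. A member of $\Theta_J$ and the true plant produce the same data outside $J\cup J_0$, and the true plant is observable from those channels. As in Proposition 1(b), the two are similar on those channels, and the rank condition holds. An eigenvector counted in $\rho_1$ is therefore seen by at most $2a+2b$ true sensors. One counted in $\rho_2$ is seen by at most $3a+2b$. This proves sufficiency.

For necessity, the attacker sets to zero the records of $\min\{a,\nu\}$ sensors that see an eigenvector attaining $\nu$. Part (a) then applies, with an index of at most $\max\{\nu-a,0\}$. ∎

## V. Examples

### A. A Scalar Plant

Suppose that exact data show the plant $x(k+1)=2x(k)+u(k)$ with $p$ identical sensors $y_i=x$. Let no channel be protected, and let $a=b=1$.

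For $p\le3$, no controller has a certificate, although three sensors would suffice with a trusted model. For $p\ge5$, one controller is exponentially ISS on every consistent plant.

For $p=4$, we have $\rho_1=0$ and $\rho_2=2$. A certificate exists, but on $\Sigma_\infty$ it cannot be linear. With a prior bound $M$, the optimal gain satisfies $\ln\gamma^\star(M)\sim\sqrt{\ln2\,\ln M}$. The gain is thus unbounded in $M$, yet grows more slowly than every power of $M$.

### B. Protected Outputs and Clean Online Measurements

The attack model of [1] is $a=|\mathcal U|$ and $b=0$. Here $\mathcal U\in\mathcal J$, and setting the rows in $\mathcal U$ to zero maps every $\Theta_J$ into $\Theta_{\mathcal U}$. Hence $\rho_1=\rho_2$, and the intermediate regime does not occur. Under Assumption 1, all seven statements of Theorem 1 reduce to one condition: every consistent plant is detectable from its protected outputs.

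## VI. Conclusion

Under a compactness and controllability assumption, we characterized when poisoned and possibly noisy data certify regulation in the presence of online sensor attacks. For the existence of a certificate, poisoned channels cost the same as erased ones. For stability that is uniform over the unknown sensor gains, they must be counted twice. In between, a strictly unstable hidden mode costs a gain of $\exp(\Theta(\sqrt{\ln M}))$.

The leading constant remains open when $d<\tau$. Algorithm 1 enumerates sensor subsets and has large constants, so it establishes what is achievable rather than an efficient design. Reference tracking and attacks on the recorded inputs are not covered.
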